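# Last-Iterate Rates for the Sequential Updating Scheme of the Lagrange Multiplier with the Optimal Correction Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sequential updating scheme of the Lagrange multiplier with relaxed step sizes (SUSLMR) solves multi-block separable convex programs by a Gauss-Seidel prediction and a correction with an adaptive "optimal" step size. Its convergence theorem gives no rate, and the last-iterate theory for constant steps does not apply because the residual can increase. Assume that a KKT point exists, that the constraint blocks have full column rank, and that the multiplier updates are scaled consistently with the correction matrices. We prove an explicit, dimension-free bound $O(k^{-a})$, $a>0$, on the squared KKT residual of the last iterate. It holds on an enlarged parameter region, for every correction metric and every relaxation factor $\gamma\in(0,2)$. The exponent depends only on $\gamma$ and a condition number $\kappa$ of the correction. In the worst case over problems and metrics, the best exponent equals $1$ if and only if $\gamma\kappa\le2$. For fixed $\gamma$ and $\kappa\to\infty$, both our exponent and the best one are asymptotic to $\ln(2/\gamma)/\ln\kappa$.

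**Keywords:** alternating direction method of multipliers, multi-block, prediction-correction, last-iterate rate, lower bound.

**AMS classification (2010):** 90C25, 65K05, 47H05

## 1 Introduction

We study the separable convex program

$$\min\Big\{f(x):=\sum_{i=1}^p f_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=c,\ \ x_i\in\mathcal X_i,\ i=1,\dots,p\Big\}.\tag{1.1}$$

Here $p\ge2$, the functions $f_i:\mathcal R^{m_i}\to\mathcal R$ are convex, the sets $\mathcal X_i$ are closed and convex, and each $A_i\in\mathcal R^{n\times m_i}$ has full column rank. We assume that (1.1) has a KKT point, and write $A=(A_1,\dots,A_p)$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$.

For two blocks, the standard method is the alternating direction method of multipliers (ADMM) [11]. Its direct extension to three blocks can diverge [6]. One remedy is to use the Gauss-Seidel sweep only as a prediction and then correct it. This is done in ADMM with Gaussian back substitution [15] and in the sequential updating scheme of Dai, Han, Yuan and Zhang [8]. Shen, Zuo and Zhang [19] relaxed the parameters of the latter, and their main theorem states that the resulting scheme SUSLMR converges.

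The correction of SUSLMR takes the step size that maximizes a guaranteed decrease of the distance to the solutions, multiplied by $\gamma\in(0,2)$. This rule comes from the projection and contraction methods [14, 21]. For such methods and the related hybrid proximal methods, rates are known for averaged iterates and for the best iterate [3, 18].

Rates for the last iterate are known for constant or suitably bounded steps. The squared residual is $O(1/k)$ for two-block ADMM [9, 17], for ADMM with a substitution procedure [16], for graph-based multi-block ADMM [5], and for the extragradient method [4, 13]. The usual proof shows that a residual never increases. Changing the iteration by Halpern anchoring gives $O(1/k^2)$; see [7] for recent upper and lower bounds. The optimal step, however, can be far too long for the residual to be monotone. We know of no earlier last-iterate rate for it that holds for general metrics without an error bound.

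We obtain such a rate for SUSLMR, in the form specified in Remark 3.1. Let $\kappa$ be the condition number in (3.2), which bounds the ratio between any two values of the optimal step.

- Theorem 3.1 strengthens the convergence theorem of [19] to a bound $O(k^{-a})$ on the squared KKT residual of the last iterate, with an explicit $a=a(\gamma,\kappa)>0$. Theorem 3.2 gives a polynomial rate, with a different exponent, when the parameters vary in a compact admissible set.
- Theorem 4.1 shows that, in the worst case over problems and metrics, the usual exponent $1$ holds exactly when $\gamma\kappa\le2$. It also shows that $a(\gamma,\kappa)$ is asymptotically best possible, including its leading constant, as $\kappa\to\infty$ with $\gamma$ fixed.

The main step is a contraction inequality for the distance to each sublevel set of the residual, although these sets need not be convex. We then integrate over the levels. This device is inspired by real interpolation [1] and Gehring's lemma [12].

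Section 2 fixes the notation. Section 3 states the algorithm and proves the rates. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 Preliminaries

Let $u=(x,\lambda)$ and $t_+=\max\{t,0\}$. For $H\succ0$, let $\langle u,v\rangle_H=u^\top Hv$, with norm $\|\cdot\|_H$ and distance $\operatorname{dist}_H$. Let $\varphi$ be the sum of $f$ and the indicator function of $\mathcal X$. The KKT points of (1.1) form the set $\Omega^*$ of zeros of the maximal monotone operator

$$T(x,\lambda)=\big(\partial\varphi(x)-A^\top\lambda\big)\times\{Ax-c\}.$$

This is the solution set of the variational inequality used in [19].

The prediction parameters are assumed to satisfy

$$\beta>0,\qquad\mu>0,\qquad0<\gamma_x<2,\qquad0<\gamma_\lambda<2\mu\Big(1+\frac{2-\gamma_x}{p\gamma_x}\Big).\tag{2.1}$$

This region strictly contains that of [19], where $\gamma_\lambda<2\mu$. Let $P$ be block lower triangular, with $P_{ii}=\frac{\mu\beta}{\gamma_x}A_i^\top A_i$ and $P_{ij}=\mu\beta A_i^\top A_j$ for $i>j$. Define

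$$M=\begin{pmatrix}P&0\\0&\frac1{\gamma_\lambda\beta}I\end{pmatrix},\qquad N=\begin{pmatrix}P+P^\top&A^\top\\A&\frac2{\gamma_\lambda\beta}I\end{pmatrix},\qquad E=\begin{pmatrix}I&0\\\gamma_\lambda\beta A&I\end{pmatrix}.$$

The matrices $M$ and $N$ are those of [19]. The matrix $M$ is invertible, and

$$M^\top E+E^\top M=N.\tag{2.2}$$

For $e=(e_x,e_\lambda)$ with $e_x=(e_1,\dots,e_p)$, completing the square gives

$$e^\top Ne=\frac2{\gamma_\lambda\beta}\Big\|e_\lambda+\frac{\gamma_\lambda\beta}2Ae_x\Big\|^2+\mu\beta\Big(\frac2{\gamma_x}-1\Big)\sum_i\|A_ie_i\|^2+\beta\Big(\mu-\frac{\gamma_\lambda}2\Big)\|Ae_x\|^2.$$

Since $\|Ae_x\|^2\le p\sum_i\|A_ie_i\|^2$, condition (2.1) implies $N\succ0$.

## 3 Last-iterate rates for the sequential updating scheme

We first state the scheme and then analyze it.

### 3.1 Algorithm

**Algorithm 1 (SUSLMR).** Choose parameters satisfying (2.1), $\gamma\in(0,2)$, $G\succ0$ and $u^0$. Given $u^k$, compute

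$$\begin{cases}
\lambda^{k,1}=\lambda^k-\gamma_\lambda\beta(Ax^k-c),\\
\text{for }i=1,\dots,p:\\
\qquad\tilde x_i^k=\arg\min\big\{f_i(x_i)-\langle\lambda^{k,i},A_ix_i\rangle+\frac{\mu\beta}{2\gamma_x}\|A_i(x_i-x_i^k)\|^2\ \big|\ x_i\in\mathcal X_i\big\},\\
\qquad\lambda^{k,i+1}=\lambda^{k,i}-\mu\beta A_i(\tilde x_i^k-x_i^k),\\
\tilde\lambda^k=\lambda^k-\gamma_\lambda\beta(A\tilde x^k-c),\\
d^k=M(u^k-\tilde u^k),\qquad\alpha^k=\|u^k-\tilde u^k\|_N^2\big/\big(2\|d^k\|_{G^{-1}}^2\big),\\
u^{k+1}=u^k-\gamma\alpha^kG^{-1}d^k.
\end{cases}\tag{3.1}$$

If $d^k=0$, set $u^{k+1}=u^k$.

**Remark 3.1** The scheme displayed in [19] has coefficients $\beta$ and $\gamma_\lambda\beta/2$ in its first and last multiplier updates, while the proof there uses $\beta$ in both. We use $\gamma_\lambda\beta$ in both. This matches the matrices $M,N$ of [19] for every $\gamma_\lambda$, and agrees with that proof when $\gamma_\lambda=1$. All our statements about SUSLMR concern (3.1).

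**Remark 3.2** Fix any $\underline\alpha>0$ and $\kappa\ge1$ such that

$$2\underline\alpha\,M^\top G^{-1}M\preceq N\preceq2\kappa\underline\alpha\,M^\top G^{-1}M.\tag{3.2}$$

Such numbers always exist, and $\underline\alpha\le\alpha^k\le\kappa\underline\alpha$.

**Remark 3.3** The number $\kappa$ can be independent of the data. Take $\mu=\gamma_x=\gamma_\lambda=1$ and $G=\operatorname{diag}(\beta A_1^\top A_1,\dots,\beta A_p^\top A_p,I/\beta)$. With $y_i=\sqrt\beta A_ie_i$ and $z=e_\lambda/\sqrt\beta$,

$$\|e\|_N^2=\sum_i\|y_i\|^2+\Big\|z+\sum_iy_i\Big\|^2+\|z\|^2\ge\|Ee\|_G^2,$$

$$\|Me\|_{G^{-1}}^2\le\sum_i\Big\|\sum_{j\le i}y_j\Big\|^2+\|z\|^2\le p^2\|e\|_N^2.$$

The first line, (2.2) and the Cauchy-Schwarz inequality give $\|e\|_N\le2\|Me\|_{G^{-1}}$. Thus $\kappa=4p^2$ is admissible.

### 3.2 Convergence analysis

The subproblems are strongly convex, so every $u$ has a unique predictor $\tilde u$. Put

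$$d(u)=M(u-\tilde u),\qquad w(u)=\big(\tilde x,\ \lambda-\gamma_\lambda\beta(Ax-c)\big).$$

The first lemma shows that $d(u)$ is a KKT residual.

**Lemma 3.1** *We have $d(u)\in T(w(u))$ and $u-w(u)=EM^{-1}d(u)$. The zeros of $d$ are exactly the points of $\Omega^*$. For all $u,v$,*

$$(d(u)-d(v))^\top(u-v)\ge\tfrac12\|M^{-1}(d(u)-d(v))\|_N^2.\tag{3.3}$$

**Proof:** Write $e=u-\tilde u$ and $w(u)=(\tilde x,\hat\lambda)$. The $i$-th subproblem uses the multiplier $\hat\lambda+\mu\beta\sum_{j<i}A_je_j$. Hence the optimality conditions of the subproblems read

$$A^\top\hat\lambda+Pe_x\in\partial\varphi(\tilde x).$$

Together with $e_\lambda=\gamma_\lambda\beta(A\tilde x-c)$, this gives $Me\in T(w(u))$ and $u-w(u)=Ee$. Monotonicity of $T$ and (2.2) now give (3.3).

If $d(u)=0$, then $w(u)=u$ and so $u\in\Omega^*$. Conversely, if $u\in\Omega^*$, monotonicity gives $0\le d(u)^\top(w(u)-u)=-\frac12\|e\|_N^2$. Hence $d(u)=0$. ∎

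To normalize the constants, define

$$R(u)=\underline\alpha G^{-1}d(u),\qquad r(u)=\|R(u)\|_G,\qquad|y|^2=\frac{\|M^{-1}Gy\|_N^2}{2\underline\alpha}.$$

Then (3.2) and (3.3) become

$$\|y\|_G^2\le|y|^2\le\kappa\|y\|_G^2,\qquad\langle R(u)-R(v),u-v\rangle_G\ge|R(u)-R(v)|^2.\tag{3.4}$$

In particular, $R$ is $1$-Lipschitz in $\|\cdot\|_G$. One iteration from $u\notin\Omega^*$ is

$$u^+=u-\tau R(u),\qquad\tau=\gamma\frac{|R(u)|^2}{r(u)^2}\in[\gamma,\gamma\kappa].\tag{3.5}$$

For $\sigma>0$, let

$$Z_\sigma=\{v:r(v)\le\sigma\},\qquad\Phi_\sigma(u)=\operatorname{dist}_G^2(u,Z_\sigma).$$

The set $Z_\sigma$ is closed and contains $\Omega^*$, so nearest points in it exist.

**Lemma 3.2** *For all $v$ and $t\in[0,2]$, we have $r(v-tR(v))\le r(v)$. If $v$ is a point of $Z_\sigma$ nearest to $u$, then $\langle R(v),u-v\rangle_G\ge0$.*

**Proof:** Let $t\in(0,2]$ and $\Delta=R(v-tR(v))-R(v)$. By (3.4), $-t\langle\Delta,R(v)\rangle_G\ge\|\Delta\|_G^2$. Therefore

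$$\|R(v)+\Delta\|_G^2\le r(v)^2-(2/t-1)\|\Delta\|_G^2\le r(v)^2.$$

If $v$ is a nearest point, it follows that $v-tR(v)\in Z_\sigma$. Hence $\|u-v+tR(v)\|_G^2\ge\|u-v\|_G^2$. Expand, divide by $t$, and let $t\downarrow0$. ∎

When $\gamma\kappa\le2$, the residual is thus monotone along the iterates. The next two lemmas treat the case $\gamma\kappa>2$, in which necessarily $\kappa>1$.

**Lemma 3.3** *Let $\gamma\kappa>2$ and $u\notin\Omega^*$. For every $\sigma>0$,*

$$\Phi_\sigma(u^+)-\Phi_\sigma(u)\le\frac{\tau|R(u)|^2}{\kappa}\,H\Big(\frac\sigma{r(u)}\Big),$$

*where $H(t)=\gamma\kappa-2-2(\kappa-1)\big(1-t\sqrt{\kappa+1}\big)_+^2$.*

**Proof:** Let $v\in Z_\sigma$ be nearest to $u$. Put

$$\rho=R(u),\qquad g=R(v),\qquad r=r(u),\qquad\varepsilon=\frac2{\gamma\kappa}\in(0,1).$$

Since $\varepsilon\tau\le2$, Lemma 3.2 gives $v-\varepsilon\tau g\in Z_\sigma$. Hence

$$\Phi_\sigma(u^+)-\Phi_\sigma(u)\le-2\tau\langle\rho-\varepsilon g,u-v\rangle_G+\tau^2\|\rho-\varepsilon g\|_G^2.$$

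By (3.4) and Lemma 3.2,

$$\langle\rho-\varepsilon g,u-v\rangle_G=\langle\rho-g,u-v\rangle_G+(1-\varepsilon)\langle g,u-v\rangle_G\ge|\rho-g|^2.$$

Convexity gives $\|\rho-\varepsilon g\|_G^2\le(1-\varepsilon)r^2+\varepsilon\|\rho-g\|_G^2$. Define

$$[y]^2=|y|^2-\frac{\varepsilon\tau}2\|y\|_G^2.$$

Since $1/\kappa\le\varepsilon\tau/2\le1$, this quadratic form is nonnegative, so $[\cdot]$ is a seminorm. Using $\tau r^2=\gamma|\rho|^2$, we obtain

$$\Phi_\sigma(u^+)-\Phi_\sigma(u)\le(\gamma-2/\kappa)\tau|\rho|^2-2\tau[\rho-g]^2.\tag{3.6}$$

Moreover,

$$[\rho]^2=(1-1/\kappa)|\rho|^2,\qquad[g]^2\le(\kappa-1/\kappa)\sigma^2\le(\kappa+1)\frac{\sigma^2}{r^2}[\rho]^2.$$

The triangle inequality yields $[\rho-g]\ge[\rho]\big(1-\sqrt{\kappa+1}\,\sigma/r\big)_+$. Substitution in (3.6) proves the lemma. ∎

The bound is negative at low levels $\sigma$ and positive at high levels. We choose a weight that balances the two. For $\gamma\kappa>2$, let $\theta>0$ be the solution of

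$$(1+\theta)(1+2\theta)(\kappa+1)^\theta=\frac{2\kappa-2}{\gamma\kappa-2}.\tag{3.7}$$

It exists and is unique, because the right side exceeds $1$ and the left side increases from $1$ to $\infty$. Define the merit function

$$V(u)=\int_0^\infty\big(\Phi_\sigma(u)-\gamma^2\kappa^2\sigma^2\big)_+\,2\theta\sigma^{2\theta-1}\,d\sigma.$$

**Lemma 3.4** *Let $\gamma\kappa>2$. Then $V(u^+)\le V(u)$, and*

$$\frac{r(u)^{2+2\theta}}{4(2\gamma\kappa)^{2\theta}}\le V(u)\le\operatorname{dist}_G^2(u,\Omega^*)\,r(u)^{2\theta}.\tag{3.8}$$

**Proof:** We may assume $r=r(u)>0$. By (3.7),

$$\int_0^1H(t)\,2\theta t^{2\theta-1}dt=\gamma\kappa-2-\frac{2(\kappa-1)}{(1+\theta)(1+2\theta)(\kappa+1)^\theta}=0.$$

Since $H$ is nondecreasing, the same integral over $[0,t_*]$ is nonpositive for every $t_*\in[0,1]$.

If $\sigma\ge r$, then $u\in Z_\sigma$, so $\Phi_\sigma(u^+)\le\tau^2r^2\le\gamma^2\kappa^2\sigma^2$. Also, $\Phi_\sigma(u^+)-\gamma^2\kappa^2\sigma^2$ decreases in $\sigma$. The set where it is positive is therefore a possibly empty interval with endpoints $0$ and $\sigma_*\le r$. Lemma 3.3 gives

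$$\begin{aligned}
V(u^+)-V(u)&\le\int_0^{\sigma_*}\big(\Phi_\sigma(u^+)-\Phi_\sigma(u)\big)\,2\theta\sigma^{2\theta-1}d\sigma\\
&\le\frac{\tau|R(u)|^2r^{2\theta}}\kappa\int_0^{\sigma_*/r}H(t)\,2\theta t^{2\theta-1}dt\le0.
\end{aligned}$$

The upper bound in (3.8) holds because $\Phi_\sigma(u)\le\operatorname{dist}_G^2(u,\Omega^*)$, and $\Phi_\sigma(u)=0$ for $\sigma\ge r$.

For the lower bound, let $\sigma\le r/(2\gamma\kappa)$, so that $\sigma\le r/4$. Since $R$ is $1$-Lipschitz,

$$\Phi_\sigma(u)-\gamma^2\kappa^2\sigma^2\ge(r-\sigma)^2-r^2/4\ge r^2/4.$$

Integrating over these $\sigma$ completes the proof. ∎

We can now prove the main result. Set

$$a=a(\gamma,\kappa)=\begin{cases}1,&\gamma\kappa\le2,\\ \theta/(1+\theta),&\gamma\kappa>2.\end{cases}$$

**Theorem 3.1** *Under the assumptions on (1.1), let $\{u^k\}$ be generated by Algorithm 1. Let (3.2) hold, and put $D=\operatorname{dist}_G(u^0,\Omega^*)$. Then $u^k$ converges to a point $(x^*,\lambda^*)\in\Omega^*$, and for every $k\ge0$,*

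$$\underline\alpha^2\|d^k\|_{G^{-1}}^2\le4D^2\left(\frac{\max\{1,\gamma\kappa\}^2}{\gamma(2-\gamma)(k+1)}\right)^{a}.\tag{3.9}$$

*Moreover, $\|A\tilde x^k-c\|$ and $|f(\tilde x^k)-f(x^*)|$ are $O(k^{-a/2})$.*

**Proof:** Put $r_k=r(u^k)=\underline\alpha\|d^k\|_{G^{-1}}$. For any $u^*\in\Omega^*$, (3.4) and (3.5) show that one step lowers $\|u-u^*\|_G^2$ by at least $(2-\gamma)\tau|R(u)|^2$. Hence

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-\gamma(2-\gamma)r_k^2.\tag{3.10}$$

Thus $\{u^k\}$ is bounded and $r_k\to0$. Any cluster point lies in $\Omega^*$ by continuity of $R$, and (3.10) at that point gives convergence.

Summing (3.10) shows that some $j\le k$ satisfies

$$r_j^2\le\frac{D^2}{\gamma(2-\gamma)(k+1)}.$$

If $\gamma\kappa\le2$, Lemma 3.2 gives $r_k\le r_j$, and (3.9) follows by the classical argument [9, 17].

If $\gamma\kappa>2$, use $V(u^k)\le V(u^j)$, (3.8) and $\operatorname{dist}_G(u^j,\Omega^*)\le D$. These give

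$$r_k^{2(1+\theta)}\le4D^2(4\gamma^2\kappa^2r_j^2)^\theta\le(4D^2)^{1+\theta}\Big(\frac{\gamma^2\kappa^2}{\gamma(2-\gamma)(k+1)}\Big)^\theta,$$

which is (3.9).

Finally, write $d^k=(d_x^k,A\tilde x^k-c)$. The subgradient inequalities at $x^*$ and $\tilde x^k$ give

$$\langle\lambda^*,A\tilde x^k-c\rangle\le f(\tilde x^k)-f(x^*)\le\langle d_x^k,\tilde x^k-x^*\rangle+\langle\lambda^{k,1},A\tilde x^k-c\rangle.$$

The sequence $w(u^k)=(\tilde x^k,\lambda^{k,1})$ is bounded by Lemma 3.1, so the last assertion follows. ∎

A polynomial rate also holds when the map $R$ changes from step to step. The proof compares the iterates with a proximal point sequence, whose residuals are monotone [2]. It ends with a discrete form of Widman's hole-filling argument [23].

**Theorem 3.2** *Let $\mathcal T$ be a maximal monotone operator on a real Hilbert space, with a zero $u^*$. Suppose that $\rho^k\in\mathcal T(w^k)$ and $u^{k+1}=u^k-\tau_k\rho^k$. Suppose also that there are constants $L>0$ and $0<\delta\le L^2$ such that, for all $k$,*

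$$0<\tau_k\le L,\qquad\|u^k-w^k\|\le L\|\rho^k\|,\qquad2\tau_k\langle\rho^k,u^k-w^k\rangle-\tau_k^2\|\rho^k\|^2\ge\delta\|\rho^k\|^2.$$

*Then, with $a_0=\delta^2/(6L^4)$,*

$$\|\rho^k\|^2\le\frac{\|u^0-u^*\|^2}\delta\Big(\frac2{k+2}\Big)^{a_0}.$$

**Proof:** Monotonicity gives $\|u^{i+1}-u^*\|^2\le\|u^i-u^*\|^2-\delta\|\rho^i\|^2$. Hence $\sum_i\|\rho^i\|^2\le\|u^0-u^*\|^2/\delta$.

Fix $j\le k$. Starting from $v^j=w^j$ and $g^j=\rho^j$, use the resolvents of $\mathcal T$ to define

$$v^{i+1}=v^i-\tau_ig^{i+1},\qquad g^{i+1}\in\mathcal T(v^{i+1}).$$

Monotonicity gives $\langle g^{i+1}-g^i,g^{i+1}\rangle\le0$, so $\|g^i\|\le\|\rho^j\|$ for $i\ge j$. It also gives

$$\begin{aligned}
\|u^{i+1}-v^{i+1}\|^2-\|u^i-v^i\|^2
&=-2\tau_i\langle\rho^i-g^{i+1},u^i-v^{i+1}\rangle+\tau_i^2\big(\|\rho^i\|^2-\|g^{i+1}\|^2\big)\\
&\le-2\tau_i\langle\rho^i-g^{i+1},u^i-w^i\rangle+\tau_i^2\|\rho^i\|^2\\
&\le-\delta\|\rho^i\|^2+2L^2\|\rho^j\|\|\rho^i\|\\
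&\le-\frac\delta2\|\rho^i\|^2+\frac{2L^4}\delta\|\rho^j\|^2.
\end{aligned}$$

Sum from $j$ to $k$, and use $\|u^j-v^j\|\le L\|\rho^j\|$ and $\delta\le L^2$. This yields

$$a_0\sum_{i=j}^k\|\rho^i\|^2\le(k-j+1)\|\rho^j\|^2.$$

For $S_l=\sum_{i=k-l+1}^k\|\rho^i\|^2$, the last inequality says $S_{l-1}\le(1-a_0/l)S_l$. Multiplying over $l=2,\dots,k+1$ gives $S_1\le(2/(k+2))^{a_0}S_{k+1}$, which proves the claim. ∎

**Remark 3.4** Keep $G$ fixed in Algorithm 1. Let the block order vary arbitrarily, and let $(\beta,\mu,\gamma_x,\gamma_\lambda,\gamma)$ vary in a compact subset of the admissible region. Theorem 3.2 applies to $G^{-1}T$ in the $G$-inner product, with $\rho^k=G^{-1}d^k$ and $\tau_k=\gamma\alpha^k$. Indeed, the left side of its third condition equals $\gamma(2-\gamma)(\alpha^k)^2\|\rho^k\|_G^2$, so Lemma 3.1 and compactness supply $\delta$ and $L$.

The conditions also follow from the relative error criterion $\|\tau_k\rho^k-(u^k-w^k)\|\le\varsigma\|u^k-w^k\|$ of [20], provided $\varsigma<1$ and $\tau_k$ stays in a compact subset of $(0,\infty)$. This includes Tseng's splitting [22] with a constant admissible step.

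## 4 Worst-case examples

Fix $p$ and parameters satisfying (2.1). Let $a^*(\gamma,\kappa)$ be the supremum of all $b$ for which some constant $K$ satisfies

$$\underline\alpha^2\|d^k\|_{G^{-1}}^2\le K(k+1)^{-b}\operatorname{dist}_G^2(u^0,\Omega^*).$$

This is required for all problems (1.1) of any dimension, all $G,\underline\alpha$ satisfying (3.2), all $u^0$ and all $k$. Theorem 3.1 gives $a^*\ge a$. We now bound $a^*$ from above.

### 4.1 Linear equations as test problems

For a real square matrix $W$, let $W_s$ and $W_a$ denote its symmetric and antisymmetric parts.

**Lemma 4.1** *There is $\chi_0>0$, depending only on $p$ and the parameters in (2.1), with the following property. Suppose that $I\preceq\Lambda_s\preceq\kappa I$ and that every singular value of $\Lambda_a$ is at least $\kappa\chi_0$. Then each trajectory of*

$$\rho^k=\Lambda^{-1}z^k,\qquad z^{k+1}=z^k-\gamma\frac{\langle\Lambda\rho^k,\rho^k\rangle}{\|\rho^k\|^2}\rho^k\tag{4.1}$$

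*is realized by Algorithm 1. More precisely, there is an instance with $\Omega^*=\{0\}$ that satisfies (3.2) with $\underline\alpha=1$, for which $\|u^k\|_G=\|z^k\|$ and $\|d^k\|_{G^{-1}}=\|\rho^k\|$.*

**Proof:** Take $f=0$, $c=0$, unconstrained blocks and a square nonsingular $A$. Then $T$ is an invertible antisymmetric matrix. By Lemma 3.1 and (2.2),

$$u=Wd(u),\qquad W=T^{-1}+EM^{-1},\qquad W_s=\tfrac12M^{-\top}NM^{-1}\succ0.$$

By the normal form of antisymmetric matrices, any matrix $W$ of even order with $W_s\succ0$ is congruent to a direct sum of blocks

$$Y(\chi)=\begin{pmatrix}1&-\chi\\\chi&1\end{pmatrix}.$$

The numbers $\chi$ are the singular values of $W_s^{-1/2}W_aW_s^{-1/2}$, taken in pairs.

Consider $p$ scalar blocks with columns $\mathbf e_1,\mathbf e_1+\epsilon\mathbf e_2,\mathbf e_3,\dots,\mathbf e_p$, where the $\mathbf e_i$ are the unit vectors of $\mathcal R^p$. For $\epsilon\in[0,1]$, the matrix $EM^{-1}$ is continuous in $\epsilon$ and has positive definite symmetric part. On the other hand, $\|T^{-1}\|\to\infty$ as $\epsilon\downarrow0$. The largest $\chi$ is therefore continuous on $(0,1]$ and tends to infinity as $\epsilon\downarrow0$. It takes every value in some interval $[\chi_0,\infty)$ with $\chi_0>0$.

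The matrix $\Lambda$ has even order, and all its blocks $Y(\chi)$ have $\chi\ge\chi_0$. Choose one of the above problems for each block. Form their direct sum, so that each $A_i$ is block diagonal. For this $p$-block problem there is an invertible $U$ with

$$UWU^\top=\Lambda\oplus W',\qquad W_s'=I.$$

Set $G=U^\top U$, $z=Uu$ and $\rho=U^{-\top}d(u)$. Then

$$z=(\Lambda\oplus W')\rho,\qquad\|d(u)\|_{G^{-1}}=\|\rho\|,\qquad\tfrac12\|u-\tilde u\|_N^2=\rho^\top(\Lambda\oplus W')\rho.$$

Thus (3.2) holds with $\underline\alpha=1$. Since $UG^{-1}d(u)=\rho$, starting with zero second component gives (4.1). ∎

### 4.2 Slow trajectories

We combine rotations at many frequencies. Each component passes from directions with a small Rayleigh quotient to directions with a large one. Slow components make this passage first, and they keep the step long while the faster components grow.

Let $2<\eta<\gamma\kappa$, $s_0>0$ and $b\in(0,1)$. Let $\zeta_0=\kappa$ on $[0,s_0]$ and $\zeta_0=1$ on $(s_0,\infty)$. Define

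$$\psi_0(s)=(\gamma\zeta_0(s)-\eta)\exp\int_0^s(2\zeta_0(t)-\eta)\,dt.\tag{4.2}$$

The construction requires

$$\int_0^\infty s^{-b}\psi_0(s)\,ds>0.\tag{4.3}$$

Below, complex spaces are viewed as real Euclidean spaces through the real part of the inner product. The letter $K$ denotes positive constants that may change between occurrences and do not depend on the iteration count.

**Lemma 4.2** *Assume (4.3). There are a finite-dimensional complex inner product space, a complex-linear operator $B$, a vector $\xi$ and a number $\delta>0$ such that*

$$\|y\|^2\le\langle By,y\rangle\le\kappa\|y\|^2,\qquad e^{-\eta s/2}\|e^{sB}\|\le Ke^{-\delta s}\quad(s\ge0).\tag{4.4}$$

*Moreover, with $q(y)=\gamma\langle By,y\rangle-\eta\|y\|^2$, the function $\psi(s)=e^{-\eta s}q(e^{sB}\xi)$ satisfies*

$$\min_{[0,s_0/2]}\psi>0,\qquad\inf_{t\ge s_0/2}\int_0^ts^{-b}\psi(s)\,ds>0.\tag{4.5}$$

**Proof:** The function $\psi_0$ satisfies (4.5), by (4.3) and because it changes sign only once, from positive to negative. We approximate it.

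For $\ell>2s_0$, let $\zeta=\kappa$ on $[-s_0,s_0]+\ell\mathbb Z$ and $\zeta=1$ elsewhere. Its mean $\bar\zeta$ tends to $1$ as $\ell\to\infty$. Take $\ell$ large enough that $\delta:=\eta/2-\bar\zeta>0$.

Let $\psi_\ell$ be (4.2) with $\zeta$ in place of $\zeta_0$. It equals $\psi_0$ on $[0,\ell-s_0)$, and $\int_0^s\zeta\le\bar\zeta s+2\kappa s_0$. Dominated convergence gives $\int_0^\infty s^{-b}|\psi_\ell-\psi_0|\,ds\to0$. Fix $\ell$ so that $\psi_\ell$ satisfies (4.5).

The weight $\varpi(t)=\exp\big(2\int_0^t(\zeta-\bar\zeta)\big)$ is positive, Lipschitz and $\ell$-periodic. On the span of the functions $e^{2\pi\mathrm ijt/\ell}$, $0\le j<n_0$, define

$$\langle y_1,y_2\rangle=\operatorname{Re}\int_0^\ell y_1\overline{y_2}\,\varpi\,dt,\qquad B=\bar\zeta I-\frac d{dt},\qquad\xi(t)=\frac1{\sqrt{n_0\ell}}\sum_{j=0}^{n_0-1}e^{2\pi\mathrm ijt/\ell}.$$

Integration by parts gives $\langle By,y\rangle=\int_0^\ell\zeta\,y\bar y\,\varpi\,dt$. Also, $e^{sB}y=e^{\bar\zeta s}y(\cdot-s)$. These two facts prove (4.4), and show that

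$$\psi(s)=e^{-2\delta s}\int_0^\ell(\gamma\zeta(t)-\eta)\,\varpi(t)\,(\xi\bar\xi)(t-s)\,dt.$$

The function $\xi\bar\xi$ is the Fejér kernel of unit mass. By Fejér's theorem, as $n_0\to\infty$, $\psi$ converges to $\psi_\ell$ at all continuity points, and uniformly on $[0,s_0/2]$. Furthermore, $|\psi(s)|\le Ke^{-2\delta s}$ uniformly in $n_0$. Dominated convergence therefore gives (4.5) for large $n_0$. ∎

**Lemma 4.3** *Assume (4.3). For every $k\ge1$ there is an instance as in Lemma 4.1, of dimension $O(1+\ln k)$ and with $u^0\ne0$, such that*

$$\|d^k\|_{G^{-1}}^2\ge K^{-1}k^{-b}\|u^0\|_G^2.$$

*Consequently, $a^*(\gamma,\kappa)\le b$.*

**Proof:** We prescribe the residual at step $k$ and construct the trajectory backwards.

*Step 1: one frequency.* For small $\omega>0$, put $\Lambda_\omega=B+(\mathrm i\omega)^{-1}I$. Then $\langle\Lambda_\omega y,y\rangle=\langle By,y\rangle$ and $\Lambda_\omega^{-1}=\mathrm i\omega I+\omega^2B+O(\omega^3)$. The logarithmic series gives, uniformly for $\tau\in[\eta,\gamma\kappa]$,

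$$(I-\tau\Lambda_\omega^{-1})^{-1}=\exp\big(\mathrm i\tau\omega I+\tau\omega^2B-\tfrac12\tau^2\omega^2I+O(\omega^3)\big).$$

All operators here are power series in $B$, so they commute. Given $\tau_1,\dots,\tau_l\in[\eta,\gamma\kappa]$, put

$$t=\sum_i\tau_i,\qquad X=\sum_i\tau_i(\tau_i-\eta)\ge0,\qquad s=\omega^2t.$$

Since $l\le t/2$, multiplication gives

$$\prod_{i=1}^l(I-\tau_i\Lambda_\omega^{-1})^{-1}\xi=e^{\mathrm i\omega t-\omega^2X/2}\,y,\qquad y=e^{-\eta s/2}e^{sB}e^\Delta\xi,\qquad\|\Delta\|\le K\omega s.$$

By (4.4), for all sufficiently small $\omega$,

$$\|y-e^{-\eta s/2}e^{sB}\xi\|\le Ke^{-\delta s}(e^{K\omega s}-1)\le K\omega e^{-\delta s/2}.$$

It follows that

$$\|y\|\le K,\qquad q(y)\ge\psi(s)-K_1\omega e^{-\delta s},\tag{4.6}$$

with constants independent of $\omega$, $l$ and the $\tau_i$.

Fix $\omega_0$ so small that the following three conditions hold:

- (4.6) is valid for all $\omega\le\omega_0$;
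- $\omega_0^{-1}-\|B\|\ge\kappa\chi_0$;
- $\hat\psi(s):=\psi(s)-K_1\omega_0e^{-\delta s}$ still satisfies (4.5).

Let $m_0>0$ be the infimum in (4.5) for $\hat\psi$.

*Step 2: many frequencies.* The function $g(v)=e^{(1-b)v}\hat\psi(e^v)$ has finite total variation on the real line, because $b<1$ and $\hat\psi,\hat\psi'$ decay exponentially. Fix $h,\epsilon>0$ with

$$h\operatorname{Var}(g)\le m_0/2,\qquad\int_0^\epsilon s^{-b}|\hat\psi(s)|\,ds\le m_0/2.$$

Let $\nu_j=\omega_0^2e^{-hj}$, and let $J\ge0$ be the least integer with $\nu_J\gamma\kappa k\le\epsilon$. Then $J=O(1+\ln k)$ and $\nu_J^{-1}\le Kk$. We claim that

$$\Sigma_i:=\sum_{j=i}^J\nu_j^{1-b}\hat\psi(\nu_jt)\ge0\qquad(0\le i\le J,\ \ 0\le t\le\gamma\kappa k).\tag{4.7}$$

If $\nu_it\le s_0/2$, every term is positive. Otherwise, $ht^{1-b}\Sigma_i$ is a Riemann sum for $g$ with mesh $h$. Since $\nu_Jt\le\epsilon$,

$$ht^{1-b}\Sigma_i\ge\int_{e^{-h}\nu_Jt}^{\nu_it}s^{-b}\hat\psi(s)\,ds-h\operatorname{Var}(g)\ge m_0-\frac{m_0}2-\frac{m_0}2=0.$$

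This proves (4.7). Now define

$$\Lambda=\bigoplus_{j=0}^J\Lambda_{\sqrt{\nu_j}},\qquad\rho^k=\big(\nu_j^{(1-b)/2}\xi\big)_{j=0}^J.$$

In a real orthonormal basis, $\Lambda$ satisfies the hypotheses of Lemma 4.1, by (4.4) and the choice of $\omega_0$.

For $l\le k$ and arbitrary $\tau_1,\dots,\tau_l\in[\eta,\gamma\kappa]$, let $\rho=\prod_{i=1}^l(I-\tau_i\Lambda^{-1})^{-1}\rho^k$. Then $\rho\ne0$, and (4.6) gives

$$\gamma\langle\Lambda\rho,\rho\rangle-\eta\|\rho\|^2\ge\sum_{j=0}^Je^{-\nu_jX}\nu_j^{1-b}\hat\psi(\nu_jt).$$

The weights $e^{-\nu_jX}$ are positive and nondecreasing in $j$. Summation by parts and (4.7) show that the right side is nonnegative. Hence

$$\gamma\frac{\langle\Lambda\rho,\rho\rangle}{\|\rho\|^2}\in[\eta,\gamma\kappa].\tag{4.8}$$

*Step 3: matching the step size.* Suppose that $\tau_1,\dots,\tau_{l-1}$ have been chosen, where $l\le k$. The quotient in (4.8), as a function of $\tau_l$, maps $[\eta,\gamma\kappa]$ continuously into itself. Choose $\tau_l$ to be a fixed point, and call the resulting vector $\rho^{k-l}$. Then

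$$\rho^{k-l+1}=(I-\tau_l\Lambda^{-1})\rho^{k-l},$$

and $\tau_l$ is exactly the step that (4.1) takes at $\rho^{k-l}$. Thus $z^j=\Lambda\rho^j$, $0\le j\le k$, is a trajectory of (4.1).

Finally, (4.6), $X\ge0$ and $\|\Lambda_{\sqrt{\nu_j}}\|^2\le K/\nu_j$ give

$$\|z^0\|^2\le K\sum_{j=0}^J\nu_j^{-b}\le Kk^b.$$

On the other hand, $\|\rho^k\|^2\ge\nu_0^{1-b}\|\xi\|^2$, which is a positive constant. Lemma 4.1 completes the proof. ∎

**Theorem 4.1** *Fix $p\ge2$, parameters satisfying (2.1), and $\gamma\in(0,2)$.*

1. *If $\gamma\kappa\le2$, then $a^*(\gamma,\kappa)=1$.*
2. *If $\gamma\kappa>2$, then $0<a(\gamma,\kappa)\le a^*(\gamma,\kappa)<1$.*
3. *The exponent of Theorem 3.1 is asymptotically exact:*

$$\lim_{\kappa\to\infty}a(\gamma,\kappa)\ln\kappa=\lim_{\kappa\to\infty}a^*(\gamma,\kappa)\ln\kappa=\ln\frac2\gamma.$$

**Proof:** Recall that $a\le a^*$ by Theorem 3.1.

For the first assertion, take $\Lambda=Y(\chi)$ with $\chi^2=k+\kappa^2\chi_0^2$ in Lemma 4.1. The step in (4.1) equals $\gamma$, and

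$$\|\rho^k\|^2=\frac{\|z^0\|^2}{1+\chi^2}\Big(1-\frac{\gamma(2-\gamma)}{1+\chi^2}\Big)^k\ge\frac{e^{-1}\|z^0\|^2}{1+k+\kappa^2\chi_0^2}.$$

Hence $a^*\le1$.

For the second assertion, fix $\eta\in(2,\gamma\kappa)$ and $s_0=1$. As $b\uparrow1$, the integral of $s^{-b}\psi_0$ over $[0,1]$ tends to $+\infty$, while the integral over $[1,\infty)$ stays bounded. So (4.3) holds for some $b<1$, and Lemma 4.3 applies.

For the third assertion, the right side of (3.7) tends to $2/\gamma$. This forces $\theta\to0$, and then $\theta\ln(\kappa+1)\to\ln(2/\gamma)$. Hence $a\ln\kappa\to\ln(2/\gamma)$.

It remains to bound $a^*$ from above. Splitting the integral in (4.3) at $s_0$ gives

$$e^{-(2\kappa-\eta)s_0}\int_0^\infty s^{-b}\psi_0\,ds\ge\frac{\gamma\kappa-\eta}{2\kappa-\eta}\,s_0^{-b}\big(1-e^{-(2\kappa-\eta)s_0}\big)-\frac{(\eta-\gamma)\Gamma(1-b)}{(\eta-2)^{1-b}}.$$

Here we used $s^{-b}\ge s_0^{-b}$ on the first part and $s^{-b}\le(s-s_0)^{-b}$ on the second. Fix $t>\ln(2/\gamma)$, and for large $\kappa$ choose

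$$\eta=\ln\kappa,\qquad s_0=\frac{\ln\kappa}\kappa,\qquad b=\frac t{\ln\kappa}.$$

The right side of the last inequality tends to $\frac\gamma2e^t-1>0$. By Lemma 4.3, $a^*\ln\kappa\le t$ for all large $\kappa$. Letting $t\downarrow\ln(2/\gamma)$ finishes the proof. ∎

## 5 Conclusions

When a KKT point exists and the blocks have full column rank, the scheme (3.1) has a dimension-free polynomial last-iterate rate for every correction metric and every $\gamma\in(0,2)$. For the setting of Remark 3.3 and fixed $\gamma$, the guaranteed exponent is of order $1/\ln p$, whatever the data.

The examples show that the optimal step has a worst-case cost. Once $\gamma\kappa>2$, its last-iterate exponent falls below the value $1$ attained by short steps and by the best iterate. For large $\kappa$ it behaves like $\ln(2/\gamma)/\ln\kappa$.

Two questions remain open. We have not found the exact value of $a^*(\gamma,\kappa)$ for finite $\kappa>2/\gamma$. Also, our examples use a tailored metric and a dimension that grows logarithmically with $k$, so better exponents may hold for a particular metric or in a fixed dimension.
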